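# ANALYTIC CENTERS AS LIMITS OF A PERTURBED LOGARITHMIC QUADRATIC METHOD FOR A CLASS OF EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which solution the logarithmic quadratic extragradient method finds when its data carry bounded errors with mean zero and positive mean squares $w_i$. We treat smooth equilibrium problems on the nonnegative orthant that depend only on a linear image of the variables and satisfy a strict pseudomonotonicity condition and a growth condition in that image. The step sizes decrease to zero faster than $1/\log k$ and are not square summable. If the errors are orthogonal to the solution set and this set is bounded, the iterates converge to its analytic center with weights $w_i$, whatever the starting point and the logarithmic parameter. If the set is unbounded, the same errors drive the iterates to infinity, with an explicit direction and speed. For a bounded solution set and martingale errors with a limiting covariance, not necessarily orthogonal, the iterates converge in distribution. The limit has a density of Dirichlet type when the errors are isotropic along the solution set.

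## 1. Introduction

Let $C=\mathbb R^n_+$ and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The associated equilibrium problem is

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0 \text{ for every } y\in C. \tag{EP}$$

Convex minimization over the orthant and complementarity problems are its basic instances. For pseudomonotone $f$, Anh [1] studied an extragradient method whose two subproblems are regularized by

$$d(y,x)=\frac12\|y-x\|^2+\mu\sum_{i=1}^n x_i^2\Big(\frac{y_i}{x_i}\log\frac{y_i}{x_i}-\frac{y_i}{x_i}+1\Big),\qquad y\ge0,\ x>0. \tag{1.1}$$

This is one of the second order homogeneous distances of Auslender, Teboulle and Ben-Tiba [2, 3]. The convergence theorems for such distances [1, 2, 6, 15, 17] assert that the iterates tend to some solution. Their inexact versions allow errors that are summable or small relative to the step.

In [1], $d$ is called a distance of Bregman type. It becomes a true Bregman distance, with kernel $\omega(x)=\frac12\|x\|^2+\mu\sum_i(x_i\log x_i-x_i)$, when the factor $x_i^2$ is replaced by $x_i$. Bregman methods remember where they started. If all gradients and errors are orthogonal to the solution set $S$, then the component of $\nabla\omega(x^k)$ along $S$ never changes, so a limit in the relative interior of $S$ is the Bregman projection of $x^0$ onto $S$. See [8] for this argument and [10] for related results on proximal methods. We ask what takes the place of this rule for (1.1).

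The answer is that, under persistent errors, the method forgets its starting point. We work under assumptions (A1)–(A3) of Section 2, with any $\mu>0$. The steps $c_k$ are nonincreasing, $c_k\log k\to0$ and $\sum c_k^2=\infty$. The errors are bounded, have mean zero, and have mean square $w_i>0$ in coordinate $i$. We prove the following.

* If the errors are orthogonal to $S$ and $S$ is bounded, then $x^k$ converges to the maximizer of $\sum w_i\log x_i$ over $S$. The sum omits coordinates that vanish on $S$. The errors may be deterministic or random (Theorem 3.5).
* For the same errors and unbounded $S$, the iterates grow like $(\sum_{j<k}c_j^2)^{1/2}$ along an explicit recession direction. The coordinates that are bounded on $S$ still converge to a weighted center (Theorem 3.5).
* If $S$ is bounded and the errors are martingale differences with a limiting covariance, then $x^k$ converges in distribution. If the covariance along $S$ is $\sigma^2>0$ times the identity, the limit has density proportional to $\prod x_i^{\theta w_i/\sigma^2}$ on $S$, where $\theta=\mu/(1+\mu)$ (Theorem 4.3).

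The closest results we know concern unconstrained noisy gradient descent. Noise can move that method along a manifold of minimizers toward flatter points [5]. Li, Wang and Arora [14] and Shalova, Schlichting and Peletier [16] identify this motion using a theorem of Katzenberger [11]. Their limit theorems concern a smooth manifold without boundary, a finite rescaled time interval, and a constant step that tends to zero. Their flattening effect is absent for the problems below. Here the drift is created by the distance, and it is singular on the boundary of $S$. We follow a single run for all time, from any positive starting point, without assuming that it stays away from that boundary. It was observed in [8] that non-Bregman updates with finite steps can miss the Bregman projection, but no replacement rule was given there.

Section 2 contains the assumptions and an identity that writes each step as a barrier step. Section 3 treats errors orthogonal to $S$, and Section 4 removes orthogonality. Section 5 applies the results to complementarity problems.

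## 2. Preliminaries

We make three standing assumptions.

**(A1)** $f(x,y)=f_0(Ax,Ay)$, where $A$ is an $n'\times n$ matrix and $f_0:\mathbb R^{n'}\times\mathbb R^{n'}\to\mathbb R$ vanishes on the diagonal. The function $f_0$ is convex and differentiable in its second argument, and $\nabla_2f_0$ is Lipschitz. We write $F=\nabla_2f$.

**(A2)** For some vector $b$, the set $S=\{x\in C:Ax=b\}$ is nonempty and $\Gamma(x):=-f_0(Ax,b)>0$ for all $x\in C\setminus S$.

**(A3)** There is a constant $K$ such that $\|F(x,x)\|^2+\|Ax-b\|\le K(1+\Gamma(x))$ on $C$.

The set $S$ is then the solution set of (EP). Indeed, $f(x,s)=-\Gamma(x)$ for $s\in S$, so no point outside $S$ is a solution. Conversely, let $s\in S$, $y\in C$ and $x_t=s+t(y-s)$ with $0<t<1$. Convexity gives $0\le(1-t)f(x_t,s)+tf(x_t,y)\le tf(x_t,y)$. Since (A1) makes $f_0$ continuous, $f(s,y)\ge0$.

Given (A1), conditions (A2) and (A3) hold whenever (EP) is solvable and $f_0$ is strongly pseudomonotone on $A(C)$, that is, for some $\gamma>0$,
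$$f_0(u,v)\ge0\ \Longrightarrow\ f_0(v,u)\le-\gamma\|u-v\|^2 .$$
Section 5 gives another class, which contains all solvable convex quadratic programs on $C$. Skew-symmetric problems are in general not covered.

Put
$$J=\{i:s_i>0\text{ for some }s\in S\},\qquad V=\{v:Av=0,\ v_i=0\text{ for }i\notin J\}.$$
The relative interior of $S$ is $S^\circ=\{s\in S:s_i>0\text{ for }i\in J\}$, and the affine hull of $S$ is a translate of $V$. Let $\Pi$ be the orthogonal projector onto $V$. By (A1), $\Pi F\equiv0$. Hoffman's bound [9] gives $\operatorname{dist}(x,S)\le K\|Ax-b\|$ on $C$. Here and below, $K$ and $\gamma$ are positive constants that may change from line to line.

We fix $\mu>0$ and set $\theta=\mu/(1+\mu)$.

**Lemma 2.1.** *Let $x,y,h>0$ and $g\in\mathbb R$ satisfy $y-x+\mu x\log(y/x)=-(1+\mu)hg$. Then there is $m>0$ such that*
$$y=x-hg+r,\qquad r=\frac{\theta h^2g^2}{2m},$$
*and, with $K$ depending only on $\mu$,*
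$$|y-x|+|m-x|+r\le Kh|g|,\qquad xr\le Kh^2g^2 .$$

*Proof.* The numbers $y-x$ and $\log(y/x)$ have the same sign, so $|y-x|\le(1+\mu)h|g|$. If $g=0$, take $m=x$. Otherwise put $t=y/x\ne1$, $\rho=t-1-\log t>0$ and $s=-hg/x$. The equation reads $s=t-1-\theta\rho$. Hence $r:=y-x+hg=\theta x\rho$, and the formula for $r$ holds with $m=xs^2/(2\rho)$. Moreover,
$$\frac{|m-x|}{h|g|}=\Big|\frac{s}{2\rho}-\frac1s\Big| .$$
The right side is a continuous function of $t\neq1$. It tends to $\theta/2$ as $t\to0$ and to $(1-\theta)/2$ as $t\to\infty$. It is bounded near $t=1$, where $s=(t-1)(1+O(t-1))$ and $2\rho=(t-1)^2(1+O(t-1))$. So it is bounded. Finally, $r\le|y-x|+h|g|$ and $xr\le mr+|m-x|r$. ∎

To treat deterministic and random errors together, we use a pathwise averaging condition of a kind familiar in stochastic approximation [13]. By *weights* we mean a positive nonincreasing sequence $\{\lambda_k\}$ with $\lambda_k\log k\to0$ and $\sum\lambda_k=\infty$.

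**Definition 2.2.** A bounded sequence $\{v^k\}$ has *$\lambda$-mean* $\bar v$ if the sequence given by $e^0=0$ and $e^{k+1}=e^k+\lambda_k(v^k-\bar v-e^k)$ tends to zero.

**Lemma 2.3.** *For any weights, a sequence that tends to zero, or is periodic with average zero, has $\lambda$-mean zero. The same holds almost surely for a uniformly bounded martingale difference sequence.*

*Proof.* We may take $v^k$ scalar with $|v^k|\le M$. We first check that, for every $\varepsilon>0$ and all large $j$,
$$\sup_{k\ge j}\ \sum_{l=j}^k\lambda_l(v^l-\varepsilon)\le\varepsilon. \tag{2.1}$$
This is clear if $v^k\to0$, and follows from Abel summation in the periodic case. In the martingale case, Hoeffding's lemma shows that $\exp\big(t\sum_{l=j}^k\lambda_l(v^l-\varepsilon)\big)$ is a supermartingale for $t=2\varepsilon/(M^2\lambda_j)$. Thus (2.1) fails with probability at most $\exp(-2\varepsilon^2/(M^2\lambda_j))$. These probabilities are summable, so the Borel–Cantelli lemma applies.

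If $e^l>2\varepsilon$, then $e^{l+1}-e^l\le\lambda_l(v^l-\varepsilon)-\varepsilon\lambda_l$. By (2.1), every late run of such indices is finite, and $e^l$ rises by at most $\varepsilon$ during it. Since $\{e^l\}$ is bounded, its increments tend to zero. Hence $\limsup e^l\le3\varepsilon$. The same argument applies to $\{-v^k\}$. ∎

**Lemma 2.4.** *Let $\{\lambda_k\}$ be weights, let $W_k,\gamma_k\ge0$ and $\beta_k\to0$, and suppose that*
$$W_{k+1}-W_k\le\lambda_k(o(1)-\gamma_k)+\beta_{k+1}-\beta_k .$$
*If $W_k\to0$ along every subsequence on which $\gamma_k\to0$, then $W_k\to0$.*

*Proof.* Put $W'_k=W_k-\beta_k$ and fix $\eta>0$. There is $\gamma>0$ such that, for large $k$, $W_k'\ge\eta$ implies $W'_{k+1}\le W'_k-\gamma\lambda_k$, while $W'_k<\eta$ implies $W'_{k+1}<2\eta$. Since $W'_k$ is bounded below and $\sum\lambda_k=\infty$, we eventually have $W_k'<2\eta$. ∎

## 3. A perturbed logarithmic quadratic algorithm

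We add linear errors to both subproblems of [1, Algorithm 3.1] and let the steps tend to zero. The error sequences $\{\xi^k\}$ and $\{\zeta^k\}$ are always assumed bounded by a fixed constant.

**Algorithm 3.1.**

*Step 0.* Take $x^0>0$ and a positive nonincreasing sequence $\{c_k\}$ with $c_k\log k\to0$ and $\sum c_k^2=\infty$. Put $k=0$.

*Step 1.* Compute $y^k=\operatorname{argmin}\{f(x^k,y)+\langle\xi^k,y\rangle+c_k^{-1}d(y,x^k):y\in C\}$.

*Step 2.* Compute $x^{k+1}=\operatorname{argmin}\{f(y^k,y)+\langle\zeta^k,y\rangle+c_k^{-1}d(y,x^k):y\in C\}$.

*Step 3.* Replace $k$ by $k+1$ and repeat from Step 1.

For example, $c_k=c(k+1)^{-\kappa}$ is allowed when $0<\kappa\le\frac12$. Both subproblems are strongly convex. Their solutions are positive, because $\partial d(y,x^k)/\partial y_i\to-\infty$ as $y_i\to0$. Put
$$h_k=\frac{c_k}{1+\mu},\qquad \alpha_k=\theta h_k^2,\qquad \tau_k=\sum_{j<k}\alpha_j,\qquad F^k=F(y^k,x^{k+1}),\qquad g^k=F^k+\zeta^k .$$
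Both $\{h_k\}$ and $\{\alpha_k\}$ are weights. Lemma 2.1, applied to the optimality condition of Step 2, gives
$$x^{k+1}=x^k-h_kg^k+r^k,\qquad r_i^k=\frac{\alpha_k(g_i^k)^2}{2m_i^k}\ge0. \tag{3.1}$$

Let $\Phi_k=1+\|F(y^k,y^k)\|$. By Lemma 2.1 and the Lipschitz continuity of $F$,
$$\|y^k-x^k\|\le Kh_k(\Phi_k+\|y^k-x^k\|),\qquad \|x^{k+1}-x^k\|\le Kh_k(\Phi_k+\|x^{k+1}-y^k\|).$$
Therefore, once $h_k$ is small enough, $\|F^k\|\le K\Phi_k$ and
$$\|y^k-x^k\|+\|x^{k+1}-x^k\|+\|m^k-x^k\|+\|r^k\|\le Kh_k\Phi_k,\qquad \langle r^k,x^k\rangle\le Kh_k^2\Phi_k^2. \tag{3.2}$$

We first show that the iterates approach $S$.

**Proposition 3.2.** *If $\{\zeta^k\}$ has $h$-mean zero, then $\operatorname{dist}(x^k,S)\to0$.*

*Proof.* Write $\Gamma_k=\Gamma(y^k)$. For $s\in S$, convexity of $f(y^k,\cdot)$ gives
$$\langle F^k,x^{k+1}-s\rangle\ge f(y^k,x^{k+1})-f(y^k,s)\ge\langle F(y^k,y^k),x^{k+1}-y^k\rangle+\Gamma_k .$$
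Together with (3.2) and $r^k,s\ge0$, this yields
$$\langle F^k,x^k-s\rangle\ge\Gamma_k-Kh_k\Phi_k^2,\qquad \langle r^k,x^k-s\rangle\le Kh_k^2\Phi_k^2. \tag{3.3}$$

Let $e^k\to0$ be the sequence of Definition 2.2 and put $\tilde x^k=x^k+e^k$. Then
$$\tilde x^{k+1}=\tilde x^k-h_k(F^k+e^k)+r^k .$$
Let $s^k$ be the projection of $\tilde x^k$ onto $S$ and $D_k=\|\tilde x^k-s^k\|$. Expanding $\|\tilde x^{k+1}-s^k\|^2$ and using (3.2) and (3.3), we get
$$D_{k+1}^2\le D_k^2-2h_k\Gamma_k+Kh_k^2\Phi_k^2+Kh_k\|e^k\|(\Phi_k+D_k).$$
By Hoffman's bound,
$$D_k\le\|e^k\|+Kh_k\Phi_k+K\|Ay^k-b\|. \tag{3.4}$$
So (A3) gives $\Phi_k+\Phi_k^2+D_k\le K(1+\Gamma_k)$, and for large $k$
$$D_{k+1}^2-D_k^2\le h_k(o(1)-\Gamma_k).$$

Suppose $\Gamma_k\to0$ along a subsequence. On it, $\Phi_k$ and $Ay^k$ are bounded by (A3). Since $A(C)$ is closed and $f_0$ is continuous, (A2) forces $Ay^k\to b$. Then $D_k\to0$ on that subsequence by (3.4). Lemma 2.4 completes the proof. ∎

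We now study the motion along $S$. Let $p^k$ be the orthogonal projection of $x^k$ onto the affine hull of $S$. Then $\|p^k-x^k\|\le\operatorname{dist}(x^k,S)$. Since $\Pi F^k=0$,
$$p^{k+1}=p^k-h_k\Pi\zeta^k+\Pi r^k. \tag{3.5}$$
Only the coordinates of $r^k$ in $J$ enter (3.5).

The vector $F(s,s)$ is the same for all $s\in S$. Its coordinates in $J$ vanish, because each $s\in S$ minimizes $f(s,\cdot)$ on $C$. Suppose that $\operatorname{dist}(x^k,S)\le1$ and $h_k$ is small. Then $\Phi_k\le K+Kh_k\Phi_k$ by (3.2), so $\Phi_k\le K$. It follows that, for $i\in J$,
$$r^k_i\le Kh_k,\qquad |g_i^k-\zeta_i^k|+|m_i^k-p_i^k|\le K\big(h_k+\operatorname{dist}(x^k,S)\big). \tag{3.6}$$

The factor $1/m_i^k$ in (3.1) may be arbitrarily large. We control it with the function $H(t,z)=2(t-z)/(t+z)$, which satisfies
$$H(t,z)=\frac{t-z}{t}+\frac{(t-z)^2}{t(t+z)},\qquad H(t,z)=\frac{t-z}{z}-\frac{(t-z)^2}{z(t+z)} \tag{3.7}$$
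wherever the denominators are nonzero.

**Lemma 3.3.** *For each $\delta>0$ there are $\eta_\delta,K_\delta>0$ with the following property. If $i\in J$, $z\ge\delta$ and $|\varepsilon|+h_k+\operatorname{dist}(x^k,S)\le\eta\le\eta_\delta$, then $|H(p_i^k,z)|\le6$ and*
$$2r_i^k(p_i^k-z+\varepsilon)\le\alpha_k\big[(\zeta_i^k)^2H(p_i^k,z)+K_\delta\eta\big].$$

*Proof.* On the convex set $\{(t,z):t\ge-\delta/4,\ z\ge\delta/2\}$, the function $H$ is Lipschitz and $|H|\le6$. Put $z'=z-\varepsilon+m_i^k-p_i^k$. By (3.6), for small $\eta$ the points $(m_i^k,z')$ and $(p_i^k,z)$ lie in this set, at distance at most $K\eta$ from each other. By (3.1) and the first identity in (3.7),
$$2r_i^k(p_i^k-z+\varepsilon)=\alpha_k(g_i^k)^2\,\frac{m_i^k-z'}{m_i^k}\le\alpha_k(g_i^k)^2H(m_i^k,z').$$
Replacing $H(m_i^k,z')$ by $H(p_i^k,z)$ and $g_i^k$ by $\zeta_i^k$ changes the right side by at most $K_\delta\eta\alpha_k$. ∎

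For the rest of this section we assume:

**(E)** $\Pi\zeta^k=0$ for all $k$, the sequence $\{\zeta^k\}$ has $h$-mean zero, and for each $i\in J$ the sequence $\{(\zeta_i^k)^2\}$ has $\alpha$-mean $w_i>0$.

The next lemma replaces $(\zeta^k_i)^2$ by $w_i$. Its proof is a perturbed Lyapunov function argument in the sense of [13].

**Lemma 3.4.** *Assume (E). Let $L\subset J$ be such that $r_i^k=O(\alpha_k)$ for $i\in J\setminus L$. For $i\in L$ and large $k$, let $z_i^k\ge\delta>0$ and $z_i^{k+1}-z_i^k=O(\alpha_k)$. Then there is a sequence $\beta_k\to0$ such that, for large $k$,*
$$2\sum_{i\in L}r_i^k(p_i^k-z_i^k+r_i^k)\le\alpha_k\Big[\sum_{i\in L}w_iH(p_i^k,z_i^k)+o(1)\Big]+\beta_{k+1}-\beta_k .$$

*Proof.* All sums are over $L$. Write $H_i^k=H(p_i^k,z_i^k)$. By Proposition 3.2, these numbers are bounded for large $k$. By (3.5) and the Lipschitz property of $H$,
$$|H_i^{k+1}-H_i^k|\le K\Big(\alpha_k+\sum_l r_l^k\Big).$$
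Let $e_i^k\to0$ be the sequence of Definition 2.2 for $\{(\zeta_i^k)^2\}$, and put $\beta_k=\sum e_i^kH_i^k$. Then
$$\begin{aligned}\alpha_k\sum\big((\zeta_i^k)^2-w_i\big)H_i^k&=\beta_{k+1}-\beta_k-\sum e_i^{k+1}(H_i^{k+1}-H_i^k)+\alpha_k\beta_k\\&\le\beta_{k+1}-\beta_k+2\eta_k\sum r_i^k+o(\alpha_k)\end{aligned}$$
for some $\eta_k\to0$. Apply Lemma 3.3 with $z=z_i^k$ and $\varepsilon=r_i^k+\eta_k$, sum over $i$, and insert the last inequality. The term $2\eta_k\sum r_i^k$ appears on both sides and cancels. ∎

We now define the limits. Let $R=\{u\in C:Au=0\}$ be the recession cone of $S$, and put
$$I=\{i:u_i>0\text{ for some }u\in R\}\subset J,\qquad N=J\setminus I .$$
Since $S$ is the sum of a polytope and $R$, the coordinates outside $I$ are exactly those that are bounded on $S$. Let
$$a\in\operatorname*{argmax}_{x\in S}\ \sum_{i\in N}w_i\log x_i,\qquad u=\operatorname*{argmin}_{v\in R}\Big\{\frac12\|v\|^2-\sum_{i\in I}w_i\log v_i\Big\}. \tag{3.8}$$
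Both exist, and $u$ and the coordinates $a_i$ with $i\notin I$ are unique. Also $a_i>0$ for $i\in N$ and $u_i>0$ for $i\in I$.

**Theorem 3.5.** *Assume (A1)–(A3) and (E). For every $\mu>0$ and $x^0>0$, the iterates of Algorithm 3.1 satisfy*
$$\frac{x^k}{\sqrt{\tau_k}}\to u\qquad\text{and}\qquad x_i^k\to a_i\quad(i\notin I).$$
*In particular:*

(i) *if $S$ is bounded, then $x^k$ converges to the unique maximizer of $\sum_{i\in J}w_i\log x_i$ on $S$;*

(ii) *if $S$ is unbounded, then*
$$\|x^k\|^2\sim\frac{\mu}{(1+\mu)^3}\Big(\sum_{i\in I}w_i\Big)\sum_{j<k}c_j^2\to\infty .$$

*Proof.* We begin with the optimality conditions for (3.8). The point $a+u\in S^\circ$ also solves the first problem, so
$$\sum_{i\in N}w_iv_i/a_i=0\qquad(v\in V). \tag{3.9}$$
Let $V_0=\{v\in V:v_N=0\}$, where $v_N=(v_i)_{i\in N}$. If $v\in V_0$, then $u\pm tv\in R$ for small $t$. Hence the linear form
$$\ell(v)=\sum_{i\in I}(w_i/u_i-u_i)v_i$$
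vanishes on $V_0$. Consequently
$$|\ell(v)|\le K\|v_N\|\quad(v\in V),\qquad \|u\|^2=\sum_{i\in I}w_i. \tag{3.10}$$
By Proposition 3.2, $x^k-p^k\to0$ and $\{p_N^k\}$ is bounded.

*The first limit.* Put $z=a+u$. By (3.5) and Lemma 3.3, for large $k$,
$$\|p^{k+1}-z\|^2-\|p^k-z\|^2\le2\sum_{i\in J}r_i^k(p_i^k-z_i+r_i^k)\le K\alpha_k .$$
Thus $\|p^k\|=O(\sqrt{\tau_k})$. Now put $z^k=a+\sqrt{\tau_k}\,u$ and $v^k=p^k-z^k\in V$. Then
$$\|v^k\|=O(\sqrt{\tau_k}),\qquad z^{k+1}-z^k=(1+o(1))\frac{\alpha_k}{2\sqrt{\tau_k}}\,u .$$
Hence
$$\|v^{k+1}\|^2-\|v^k\|^2\le2\sum_{i\in J}r_i^k(v_i^k+r_i^k)-\alpha_k\frac{\langle v^k,u\rangle}{\sqrt{\tau_k}}+o(\alpha_k).$$
Apply Lemma 3.4 with $L=J$, and use the bound $H(p_i^k,z_i^k)\le v_i^k/z_i^k$ from (3.7). The resulting terms with $i\in N$ add up to zero by (3.9). For $i\in I$ we have $1/z_i^k=1/(u_i\sqrt{\tau_k})+O(1/\tau_k)$. We obtain
$$\|v^{k+1}\|^2-\|v^k\|^2\le\alpha_k\Big[\frac{\ell(v^k)}{\sqrt{\tau_k}}+o(1)\Big]+\beta_{k+1}-\beta_k .$$
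By (3.10), $\ell(v^k)$ is bounded. Summation gives $\|v^k\|^2=o(\tau_k)$, which proves $x^k/\sqrt{\tau_k}\to u$.

*The second limit.* For $i\in I$ we now have $m_i^k\to\infty$, so $r_i^k=o(\alpha_k)$. Let $\Pi'$ be the orthogonal projector onto $V\cap V_0^\perp$, and now put $v^k=\Pi'(p^k-a)$. Then $v^k_N=p^k_N-a_N$. The map $v\mapsto v_N$ is injective on $V\cap V_0^\perp$, so $\|v^k\|\le K\|v_N^k\|$. In particular $\{v^k\}$ is bounded. Since $v^{k+1}=v^k+\Pi'r^k$,
$$\|v^{k+1}\|^2-\|v^k\|^2\le2\sum_{i\in N}r_i^k(p_i^k-a_i+r_i^k)+o(\alpha_k).$$
By (3.7) and (3.9), for large $k$,
$$\sum_{i\in N}w_iH(p_i^k,a_i)=-\sum_{i\in N}\frac{w_i(p_i^k-a_i)^2}{a_i(p_i^k+a_i)}\le-\gamma\|v^k\|^2 .$$
Lemma 3.4 with $L=N$ and $z_i^k=a_i$ therefore gives, for a new sequence $\beta_k\to0$,
$$\|v^{k+1}\|^2-\|v^k\|^2\le\alpha_k\big(o(1)-\gamma\|v^k\|^2\big)+\beta_{k+1}-\beta_k .$$
By Lemma 2.4, $v^k\to0$. So $x_i^k\to a_i$ for $i\in N$. For $i\notin J$, Proposition 3.2 gives $x_i^k\to0=a_i$.

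Statement (i) is the case $I=\emptyset$. Statement (ii) follows from the first limit and (3.10). ∎

## 4. Random errors without the orthogonality condition

If $\Pi\zeta^k\ne0$, then (3.5) contains a random walk that competes with the drift toward the center. We replace (E) by the following condition.

**(M)** There is a filtration $\{\mathcal F_k\}$ such that $\xi^k$ and $\zeta^k$ are $\mathcal F_{k+1}$-measurable, $\mathbb E[\zeta^k\mid\mathcal F_k]=0$, and $\Lambda_k:=\mathbb E[\zeta^k(\zeta^k)^T\mid\mathcal F_k]$ converges almost surely to a deterministic matrix $\Lambda$ with $w_i:=\Lambda_{ii}>0$ for $i\in J$.

By Lemma 2.3 and Proposition 3.2, (M) implies $\operatorname{dist}(x^k,S)\to0$ almost surely. Also, $(\zeta_i^k)^2-w_i$ is the sum of a bounded martingale difference and a sequence tending to zero. So if (M) holds and $\Pi\zeta^k=0$ for all $k$, then (E), and hence the conclusion of Theorem 3.5, holds almost surely.

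In the next two lemmas, (M) holds and $S$ is bounded and not a single point. We compare the iterates with a diffusion whose barrier is slightly strengthened, so that it cannot reach the boundary. For $0<\varepsilon\le1$ and $z\in S^\circ$, put
$$U_\varepsilon(z)=\sum_{i\in J}\Big(\frac{\varepsilon}{z_i}-w_i\log z_i\Big),\qquad G_i(z)=\frac{w_i}{z_i}+\frac{\varepsilon}{z_i^2}\quad(i\in J),$$
with $G_i=0$ for $i\notin J$. Let $M$ be a Brownian motion in $V$ with covariance $tQ$, where $Q=\Pi\Lambda\Pi/\theta$. Let $Z=Z^{\varepsilon,z}$ solve
$$dZ=\tfrac12\Pi G(Z)\,dt+dM,\qquad Z(0)=z\in S^\circ. \tag{4.1}$$

Fix $\bar s\in S^\circ$. Treating the cases $z_i\le\bar s_i/2$ and $z_i>\bar s_i/2$ separately, we find constants independent of $\varepsilon$ such that
$$\langle G(z),\bar s-z\rangle\ge\gamma\sum_{i\in J}G_i(z)-K\qquad(z\in S^\circ). \tag{4.2}$$

**Lemma 4.1.** *Almost surely, $Z$ stays in $S^\circ$ for all time. If $\Pi\Lambda\Pi=\sigma^2\Pi$ with $\sigma>0$, then the probability measure $\pi_\varepsilon$ on $S^\circ$ with density proportional to $\exp(-\theta U_\varepsilon/\sigma^2)$ is invariant.*

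*Proof.* The generator $\mathcal L$ of (4.1) satisfies
$$2\mathcal LU_\varepsilon(z)=-\|\Pi G(z)\|^2+\sum_{i\in J}Q_{ii}\Big(\frac{w_i}{z_i^2}+\frac{2\varepsilon}{z_i^3}\Big).$$
Let $z_*=\min_{i\in J}z_i$. Since $\bar s-z\in V$, (4.2) gives $\|\Pi G(z)\|\operatorname{diam}S\ge\gamma\varepsilon z_*^{-2}-K$. The sum above is $O(z_*^{-3})$. Hence $\mathcal LU_\varepsilon$ is bounded above, while $U_\varepsilon\to\infty$ at the relative boundary. By Itô's formula, the probability that $U_\varepsilon(Z)$ reaches a level $y$ before a fixed time is $O(1/y)$. This is Khasminskii's test [12], and it proves the first claim.

In the isotropic case, $\mathcal L=\frac{\sigma^2}{2\theta}\Delta-\frac12\nabla U_\varepsilon\cdot\nabla$, with derivatives taken in the affine hull of $S$. This operator is symmetric with respect to $\pi_\varepsilon$. So is the semigroup of the process killed on leaving a smooth relatively compact subdomain. Exhausting $S^\circ$ by such domains shows that the semigroup of $Z$ is symmetric. It preserves constants by the first claim, so $\pi_\varepsilon$ is invariant. ∎

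We use the martingale central limit theorem in the following form [7, Theorem 7.1.4]. Suppose that martingales starting at zero have jumps bounded by constants tending to zero, and that their conditional covariance processes converge in probability to $tQ$ for each $t$. Then they converge in law to $M$, uniformly on compact time intervals.

**Lemma 4.2.** *There are $K,\gamma>0$ such that, for all $z\in S^\circ$, $0<\varepsilon\le1$, $T>0$ and all $1$-Lipschitz functions $\psi:\mathbb R^n\to[-1,1]$,*
$$\limsup_{l\to\infty}\big|\mathbb E\psi(x^l)-\mathbb E\psi(Z^{\varepsilon,z}(T))\big|\le K\big(e^{-\gamma T}+\varepsilon(1+T)\big)^{1/2}.$$

*Proof.* Fix $0<\delta<\min_{i\in J}z_i$ and then $0<\eta<\min\{1,\delta/4,\eta_\delta/2\}$. Below, $K$ and $\gamma$ do not depend on $z,\varepsilon,T,\delta,\eta$. For large $l$, let $k$ be the largest index with $\tau_l-\tau_k\ge T$. As $l\to\infty$, we have $k\to\infty$ and $\tau_l-\tau_k\to T$.

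*A comparison sequence.* Let $\hat G$ be obtained from $G$ by replacing each $z_i$ with $\max\{z_i,\delta\}$. It is bounded and Lipschitz. Using the same errors as the algorithm, define
$$z^k=z,\qquad z^{j+1}=z^j-h_j\Pi\zeta^j+\tfrac12\alpha_j\Pi\hat G(z^j)\quad(j\ge k).$$
Attach the time $\tau_j-\tau_k$ to the index $j$. By (M), the partial sums of $-h_j\Pi\zeta^j$ converge in law to $M$. The step process $\{z^j\}$ satisfies the integral form of (4.1), with $\hat G$ in place of $G$ and these partial sums in place of $M$, up to an error $O(\alpha_k)$. By Gronwall's inequality, the solution of that equation depends continuously on the driving path. Hence $\{z^j\}$ converges in law to the solution $\hat Z$ of (4.1) with $\hat G$ in place of $G$.

The processes $\hat Z$ and $Z$ agree until a coordinate in $J$ reaches $\delta$. Let $P_\delta$ be the probability that this happens by time $T$. By Lemma 4.1, $P_\delta\to0$ as $\delta\to0$. Define the stopping time
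$$j^*=\inf\Big\{j\ge k:\ \min_{i\in J}z_i^j<\delta\ \text{ or }\ \operatorname{dist}(x^j,S)>\eta\Big\}.$$
Since $\operatorname{dist}(x^j,S)\to0$ almost surely,
$$\limsup_l\mathbb P(j^*\le l)\le P_\delta,\qquad \limsup_l|\mathbb E\psi(z^l)-\mathbb E\psi(Z(T))|\le2P_\delta. \tag{4.3}$$

*An occupation bound.* On $\{j<j^*\}$ we have $z^j\in S^\circ$ and $\hat G(z^j)=G(z^j)$. For large $l$, (4.2) gives on this event
$$\mathbb E\big[\|z^{j+1}-\bar s\|^2\mid\mathcal F_j\big]\le\|z^j-\bar s\|^2+\alpha_j\Big(K-\gamma\sum_{i\in J}\frac1{z_i^j}\Big).$$
Summing, we get
$$\mathbb E\sum_{k\le j<\min\{j^*,l\}}\alpha_j\sum_{i\in J}\frac1{z_i^j}\le K(1+T). \tag{4.4}$$

*Contraction.* Put $v^j=p^j-z^j\in V$. The terms $h_j\Pi\zeta^j$ cancel in this difference. On $\{j<j^*\}$,
$$\|v^{j+1}\|^2-\|v^j\|^2\le2\sum_{i\in J}r_i^j(v_i^j+r_i^j)-\alpha_j\langle v^j,G(z^j)\rangle+K_\delta\alpha_j^2 .$$
By Lemma 3.3, for large $l$ the conditional expectation of the first term on the right is at most
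$$\alpha_j\Big[\sum_{i\in J}w_iH(p_i^j,z_i^j)+K_\delta\big(\eta+\|\Lambda_j-\Lambda\|\big)\Big].$$
Since $S$ is bounded and $p_i^j\ge-\eta$, we have $0<z_i^j(p_i^j+z_i^j)\le K$ and $-v_i^j\le2z_i^j$. So (3.7) gives
$$\sum_{i\in J}w_iH(p_i^j,z_i^j)-\langle v^j,G(z^j)\rangle\le-\gamma\|v^j\|^2+2\varepsilon\sum_{i\in J}\frac1{z_i^j}.$$
Thus $E_j=\mathbb E[\|v^j\|^2\mathbf 1_{j<j^*}]$ satisfies $E_k\le K$ and
$$E_{j+1}\le(1-\gamma\alpha_j)E_j+2\varepsilon\alpha_j\,\mathbb E\Big[\mathbf 1_{j<j^*}\sum_{i\in J}\frac1{z_i^j}\Big]+K_\delta\alpha_j\big(\eta+\alpha_j+\mathbb E\|\Lambda_j-\Lambda\|\big).$$
By bounded convergence, $\mathbb E\|\Lambda_j-\Lambda\|\to0$. Iterating and using (4.4), we find
$$\limsup_lE_l\le Ke^{-\gamma T}+K\varepsilon(1+T)+K_\delta\eta T .$$

Finally,
$$|\mathbb E\psi(x^l)-\mathbb E\psi(z^l)|\le\eta+\sqrt{E_l}+2\,\mathbb P(j^*\le l).$$
Combine this with (4.3), and let first $l\to\infty$, then $\eta\to0$, and then $\delta\to0$. ∎

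**Theorem 4.3.** *Assume (A1)–(A3) and (M), and let $S$ be bounded. Then the iterates of Algorithm 3.1 converge in distribution to a probability measure $\pi$ on $S$ that depends only on $S$, $\mu$ and $\Lambda$. If $\Pi\Lambda\Pi=\sigma^2\Pi$ with $\sigma>0$, then the density of $\pi$ with respect to Lebesgue measure on the affine hull of $S$ is proportional to*
$$\prod_{i\in J}x_i^{\theta w_i/\sigma^2}\quad(x\in S),\qquad\text{where }\ \theta=\frac{\mu}{1+\mu}. \tag{4.5}$$

*Proof.* If $S$ is a point, Proposition 3.2 suffices. Otherwise, take $\varepsilon=T^{-2}$ with $T\ge1$ in Lemma 4.2. Its right side becomes a number $\Delta_T$ that tends to zero as $T\to\infty$. It follows that $\{\mathbb E\psi(x^l)\}$ is a Cauchy sequence and that
$$\lim_{l\to\infty}\mathbb E\psi(x^l)=\lim_{T\to\infty}\mathbb E\psi\big(Z^{T^{-2},z}(T)\big).$$
The right side depends only on $\psi$, $S$, $\mu$ and $\Lambda$. Since $S$ is compact and $\operatorname{dist}(x^l,S)\to0$ almost surely, the laws of $x^l$ are tight and all their limit points are carried by $S$. This proves the first claim.

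In the isotropic case, integrate the inequality $|\int\psi\,d\pi-\mathbb E\psi(Z^{\varepsilon,z}(T))|\le\Delta_T$ with respect to $\pi_\varepsilon(dz)$. Invariance gives $|\int\psi\,d\pi-\int\psi\,d\pi_\varepsilon|\le\Delta_T$. By dominated convergence, $\pi_\varepsilon$ tends to the probability measure with density proportional to (4.5) as $\varepsilon\to0$. Letting $T\to\infty$ finishes the proof. ∎

**Remark 4.4.** The condition $\sum c_k^2=\infty$ cannot be dropped from either theorem. Under (M), if $c_0$ is small enough, then (3.1)–(3.3) and (A3) give
$$\mathbb E\|x^k-s\|^2\le\|x^0-s\|^2+K\sum_{j<k}c_j^2\qquad(s\in S).$$
So with square summable steps the iterates are bounded in mean square. If $\sum c_j^2$ is small, a run started near any given solution stays near it in mean square.

**Remark 4.5.** The distance enters the proofs only through Lemma 2.1 and the existence of positive iterates. Consider instead the distance $\sum_i x_i^2\phi(y_i/x_i)$ of [2], where $\phi(t)=\frac\nu2(t-1)^2+\mu(t-1-\log t)$ and $\nu,\mu>0$. With $h=c/(\nu+\mu)$, its optimality condition again reads $s=t-1-\theta\rho$, now with
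$$\theta=\frac{2\mu}{\nu+\mu},\qquad\rho=\frac{(t-1)^2}{2t}.$$
We still have $|y-x|\le Kh|g|$, and $s/(2\rho)-1/s$ is still bounded. Theorems 3.5 and 4.3 therefore hold for this distance, with these values of $h$ and $\theta$. The factor $\mu/(1+\mu)^3$ in Theorem 3.5(ii) becomes $2\mu/(\nu+\mu)^3$.

## 5. An application to complementarity problems

For $\varphi:C\to\mathbb R^n$, the problem
$$x\ge0,\qquad\varphi(x)\ge0,\qquad\langle x,\varphi(x)\rangle=0 \tag{NCP}$$
is (EP) with $f(x,y)=\langle\varphi(x),y-x\rangle$. In Algorithm 3.1, $\xi^k$ and $\zeta^k$ are then the errors made in evaluating $\varphi(x^k)$ and $\varphi(y^k)$. We consider
$$\varphi(x)=B^T\Psi(Bx)+q, \tag{5.1}$$
where $B$ is any matrix and $\Psi$ is Lipschitz and strongly monotone. Composite maps of this kind arise in traffic assignment [4]. With $\Psi$ the identity, they give all linear complementarity problems with a symmetric positive semidefinite matrix.

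**Corollary 5.1.** *If (NCP) with the map (5.1) has a solution, then (A1)–(A3) hold. Suppose in addition that $B$ has no zero column and that $\zeta^k=B^T\chi^k$, where the $\chi^k$ are bounded, independent and identically distributed, with mean zero and covariance a positive multiple of the identity. If $S$ is bounded, then almost surely*
$$x^k\to\operatorname*{argmax}_{x\in S}\ \sum_{i\in J}\|B_i\|^2\log x_i ,$$
*where $B_i$ is the $i$th column of $B$. If $S$ is unbounded, then $\|x^k\|\to\infty$ almost surely.*

*Proof.* Let $x^*$ be a solution. Let $A$ be $B$ with the row $q^T$ appended, and put $b=Ax^*$. Then (A1) holds, and
$$\Gamma(x)=\langle\varphi(x),x-x^*\rangle\ge\gamma\|B(x-x^*)\|^2+\langle\varphi(x^*),x-x^*\rangle .$$
Both terms on the right are nonnegative on $C$. Also,
$$\langle q,x-x^*\rangle=\langle\varphi(x^*),x-x^*\rangle-\langle\Psi(Bx^*),B(x-x^*)\rangle .$$
Hence $\|Ax-b\|\le K(\Gamma(x)+\sqrt{\Gamma(x)})$ and $\|\varphi(x)\|^2\le K(1+\Gamma(x))$. This gives (A2) and (A3).

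We have $\Pi B^T=0$. By Lemma 2.3, (E) holds almost surely, with $w_i$ proportional to $\|B_i\|^2$. Now apply Theorem 3.5. ∎

We close with three cases in which the limit can be written down.

**Example 5.2.** Let $v>0$ and $\varphi(x)=(\langle v,x\rangle-1)v$, so that $S=\{x\ge0:\langle v,x\rangle=1\}$. Take $\zeta^k=(-1)^k\varepsilon v$ with $\varepsilon>0$. By Lemma 2.3, (E) holds with $w_i=\varepsilon^2v_i^2$. Theorem 3.5 gives
$$x^k\to v/\|v\|^2 .$$
This holds however small $\varepsilon$ is, and even if $x^0$ is already a different solution.

**Example 5.3.** Let $n=2$ and $\varphi(x)=(x_1-x_2)(1,-1)^T$. This problem arises from minimizing $t^2/2$ after writing the free variable as $t=x_1-x_2$. Take $c_k=(k+1)^{-1/3}$ and $\zeta^k=(-1)^k\varepsilon(1,-1)^T$ with $\varepsilon>0$. Then $u=(\varepsilon,\varepsilon)^T$, and
$$x_1^k\sim x_2^k\sim\varepsilon\sqrt{\frac{3\mu}{(1+\mu)^3}}\;k^{1/6}.$$
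The iterates diverge, although the problem is solvable and the error series $\sum c_k\zeta^k$ converges.

**Example 5.4.** In Example 5.2 take $v=(1,\dots,1)^T$, so that $S$ is the standard simplex. Let $\xi^k=0$, and let all the $\zeta_i^k$ be independent and equal to $\pm\sigma$ with probability $\frac12$, where $\sigma>0$. By Theorem 4.3, $x^k$ converges in distribution to the Dirichlet law with all parameters equal to $1+\mu/(1+\mu)$. This law depends neither on $x^0$ nor on $\sigma$.
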